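# SHARED RESPONSE POOLS WITHOUT LIKELIHOODS: ORACLE RATES FROM SERVING LOGS AND INSTANCE-OPTIMAL POOL DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A shared response pool lets a language model system serve many preferences by reweighting responses generated in advance. The natural proposal for such a pool is a mixture of the preference-aligned policies, but its density contains one unknown partition function per preference. Existing guarantees assume a proposal of known density and select it with a pilot sample that is exponential in the inverse temperature. We prove that, given samples from aligned policies, neither the density nor the exponential pilot is needed. First, an ordinary log of $M$ past requests, with one response per request, can serve as the pool. After one matrix scaling it serves an unseen preference with mean squared error $\widetilde{\mathcal O}(\kappa/M+\eta)$. Here $\kappa$ is the average coverage coefficient of the ideal mixture, and $\eta$ measures the suboptimality of the system that wrote the log. No overlap, smoothness or bounded-score condition is required. Second, we determine the total cost of serving $N$ preferences uniformly to accuracy $\epsilon$ when generation may be adaptive. For every family of targets it is $\widetilde\Theta(N/\epsilon+\Gamma^\star/\epsilon^2)$, where $\Gamma^\star$ is the coverage coefficient of the best mixture. Finally, for scalarizations of $d$ bounded rewards at temperature $\beta$, we show that $\kappa=\mathcal O_d(\beta^{-d/2})$ for every reference policy, and that this exponent is optimal.

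## 1 INTRODUCTION

Users of one language model want different things from it. Under KL-regularized alignment at temperature $\beta$, the ideal policy for a preference $\theta$ is the Gibbs tilt $\pi^\star_\theta\propto\pi_0e^{s_\theta/\beta}$ of a reference policy $\pi_0$. Sampling it for every request is expensive. Anonymous (2027) studies a system that draws one pool of responses from a proposal $q$ and reweights it when a preference arrives. Their method, PoolAlign, reaches accuracy $\epsilon$ with $\widetilde{\mathcal O}(\Gamma_2\epsilon^{-2})$ responses, where $\Gamma_2$ is the largest second moment of $\pi^\star_\theta/q$.

Everything then depends on the proposal. For $q=\pi_0$, the coefficient $\Gamma_2$ can be exponential in $1/\beta$. A mixture of aligned policies can be far better. A service that runs a preference-conditioned model (Wang et al., 2024) or a test-time sampler (Faria & Smith, 2025) already produces approximate samples from such a mixture in its logs.

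The existing theory has three gaps here. It needs the density of the proposal, which involves the partition functions $Z_\theta$. It selects a proposal with a pilot of order $e^{2B/\beta}$, where $B$ is the score range. Its lower bound holds the proposal fixed, and leaves adaptive design open.

Estimating the partition functions first does not solve the problem. A log with $M$ distinct preferences has $M$ unknown constants and only $M$ responses, and ratios between poorly overlapping policies can be arbitrarily hard to learn. We show that the ratios that are hard to learn rarely matter for serving.

The proof has two ingredients. We hide which logged response belongs to which preference, and show by a telescoping identity for permanents that the posterior of the hidden matching is close to the importance weights of an oracle that knows every $Z_\theta$. We then use electrical networks to show that matrix scaling is stable under deleting a row and a column. This transfers the guarantee to preferences that are not in the log. All proofs are in the Appendix.

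We make the following contributions.

- **A log attains the oracle rate.** With no likelihood evaluations, a scaled log serves a new user at the importance-sampling rate of the ideal mixture, up to a factor $\log(e+M/\kappa)$. The logging system need only be approximately aligned (Theorem 1).
- **Sharing has polynomial cost in $1/\beta$.** For $d$ linearly scalarized rewards, the worst-case pool size is $\widetilde\Theta_d(\beta^{-d/2}\epsilon^{-2})$ (Theorem 2).
- **Adaptive design matches the best mixture.** One algorithm serves $N$ preferences uniformly with $\widetilde{\mathcal O}(N/\epsilon+\Gamma^\star/\epsilon^2)$ generations, including all design costs (Theorem 3).
- **This cost is optimal for every target family.** The lower bound covers all adaptive algorithms and arbitrary outputs (Theorem 4).

## 2 RELATED WORK

**Shared pools and proposal design.** The protocol and the error metric come from Anonymous (2027), as does the idea of averaging block policies. Mixture weights are optimized by He & Owen (2014). Proposals for several targets are studied by Roy & Evangelou (2024) and Beh & Morio (2026). These three works optimize variance criteria, whereas we bound the total finite-sample cost of finding and using a design when the normalizers are unknown.

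**Reweighting with unknown normalizers.** Our first serving rule is classical. It is the estimator of Vardi (1985), also known as reverse logistic regression (Geyer, 1994) and MBAR (Shirts & Chodera, 2008). Its theory is mostly asymptotic, with a fixed number of distributions (Kong et al., 2003; Li et al., 2023). The closest finite-sample result is Theorem 13 of Micaletto (2026), which controls normalizer ratios by effective resistances in an overlap graph. For $K$ distributions it needs order $KR_{\max}$ draws, where the largest resistance $R_{\max}$ is at least $K$ and can be arbitrarily large. We allow one draw per distribution, arbitrary resistances, misspecified samplers and unseen targets. In exchange, we estimate policies and not normalizers.

**Entropic transport and random matchings.** Scaling a log solves an empirical entropic transport problem. For independent samples from the two marginals, quadratic cost and $d>4$, Leung et al. (2026) show that the minimax squared Hellinger risk for the coupling density is $(M\beta^{d/2})^{-1/2}$ up to logarithms. A log consists of paired samples, and our rate is the square of theirs.

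The permanent likelihood ratio of a shuffled sample appears in Bai & Hsing (2005). Posterior matching weights are used in infinite swapping (Dupuis et al., 2012) and weighted conformal prediction (Tibshirani et al., 2019). Closest to our Lemma 5 are Han & Niles-Weed (2024) and Liang & Han (2026). They control permutation mixtures through $\chi^2$ capacity, and compare permutation-invariant with separable decision rules in Gaussian and Poisson models. The change of variables in Theorem 2 is Minty's, which Carlier et al. (2023) use for entropic transport costs.

## 3 PROBLEM FORMULATION

### 3.1 Preference-Conditioned Target Policy

Pools are not shared across prompts, so we fix one prompt and omit it. The response space $\mathcal Y$ is countable. Each preference $\theta\in\Theta$ has a score $s_\theta:\mathcal Y\to\mathbb R$, measurable in $\theta$, and a target

$$\pi^\star_\theta(y)=\frac{k_\theta(y)\pi_0(y)}{Z_\theta},\qquad k_\theta(y):=e^{s_\theta(y)/\beta},\qquad Z_\theta<\infty .$$

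An algorithm can evaluate $k_\theta(y)$. It cannot evaluate $\pi_0$, $Z_\theta$ or the likelihood of any generator.

### 3.2 Pool Protocols

**Log protocol.** Preferences $\theta_1,\dots,\theta_M$ are i.i.d. from an unknown population $\lambda$. A black-box system answers them independently with $Y_i\sim p_{\theta_i}$. A new independent $\theta\sim\lambda$ must then be served from $Y_1,\dots,Y_M$. We set

$$\eta:=\int D_{\rm KL}(p_\theta\|\pi^\star_\theta)\,\lambda(d\theta).$$

Thus $\beta\eta$ is the average suboptimality of the logging system in the KL-regularized objective.

**Menu protocol.** Here $\Theta=[N]$ with $N\ge2$. Before serving begins, the algorithm may repeatedly and adaptively choose $l\in[N]$ and receive a fresh draw from $\pi^\star_l$. Its cost is the total number of these calls. It must then serve all $N$ preferences from the responses it holds.

Both protocols count generated responses. An aligned response may cost more to produce than a draw from $\pi_0$. The pool amortizes that cost, and we do not bound it.

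### 3.3 Error Metric

Let $\mathcal F$ be a nonempty finite class of criteria $f:\mathcal Y\to[-1,1]$. For a signed measure $\nu$, write $\nu f=\sum_y\nu(y)f(y)$ and $\|\nu\|_{\mathcal F}=\max_{f\in\mathcal F}|\nu f|$. In the log protocol we bound $\mathbb E\|\widehat\pi_\theta-\pi^\star_\theta\|_{\mathcal F}^2$. In the menu protocol we bound the uniform error

$$\mathrm{Err}_{\mathcal F}:=\sup_{\theta\in\Theta}\|\widehat\pi_\theta-\pi^\star_\theta\|_{\mathcal F}.$$

### 3.4 Coverage Coefficients

For a finite measure $\mu$ on $\Theta$, let $|\mu|$ be its mass and $\pi^\star_\mu=\int\pi^\star_\theta\,\mu(d\theta)$. With sums restricted to the support of $\pi_0$, define

$$\Phi(\nu,\mu):=\int\sum_y\frac{\pi^\star_\theta(y)^2}{\pi^\star_\mu(y)}\,\nu(d\theta),\qquad \kappa=\kappa(\lambda):=\Phi(\lambda,\lambda),\qquad \Gamma^\star:=\min_{\alpha\in\Delta_N}\max_{\theta\in[N]}\Phi(\delta_\theta,\alpha).$$

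So $\kappa$ is the average second moment faced by an oracle that samples from the mixture $\pi^\star_\lambda$ and knows its density. It equals one plus the $\chi^2$ mutual information between a preference and its aligned response. The quantity $\Gamma^\star$ is the coefficient $\Gamma_2$ of the best mixture of targets. On a menu, both lie in $[1,N]$.

## 4 TEST-TIME ALIGNMENT WITHOUT LIKELIHOODS

### 4.1 Serving from a Log

Every positive square matrix can be made doubly stochastic by rescaling its rows and columns. The factors are unique up to multiplying all row factors by a constant and dividing all column factors by it (Sinkhorn, 1964).

**Algorithm 1 (LogAlign).**

1. Offline, find $a,b\in(0,\infty)^M$ such that $\big(a_ik_{\theta_i}(Y_j)b_j\big)_{i,j\le M}$ is doubly stochastic.
2. For a revealed preference $\theta$, serve $\widehat\pi_\theta\propto\sum_{j\le M}b_jk_\theta(Y_j)\,\delta_{Y_j}$.

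The stored number $b_j$ replaces the likelihood ratio $\pi_0(Y_j)/q(Y_j)$. The work per request is the same as for ordinary importance sampling.

### 4.2 Unbiased Block Policies

A *design* is a list $\mathcal D=(\theta_1,\dots,\theta_n)$ of preferences. A *block* consists of independent draws $Y_i\sim\pi^\star_{\theta_i}$. Define

$$W_{ij}:=\frac{\sum_{\sigma:\sigma(i)=j}\prod_{l}k_{\theta_l}(Y_{\sigma(l)})}{\sum_{\sigma}\prod_{l}k_{\theta_l}(Y_{\sigma(l)})},\qquad \widehat\pi^{\rm blk}_{\theta_i}:=\sum_jW_{ij}\,\delta_{Y_j},\tag{1}$$

where $\sigma$ ranges over permutations of $[n]$. The matrix $W$ is doubly stochastic. It is unchanged by rescaling the rows or columns of the kernel, so $\pi_0$ and $Z_\theta$ cancel. The block policy is the conditional law of $Y_i$ given the unordered responses, so its mean is exactly $\pi^\star_{\theta_i}$.

The permanents in (1) admit a fully polynomial randomized approximation scheme (Jerrum et al., 2004). Our theorems count generator calls and assume exact arithmetic.

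### 4.3 Adaptive Pool Design

Let $u_S$ be the uniform distribution on $S\subseteq[N]$ and $u=u_{[N]}$. Put

$$J=\lfloor\log_2N\rfloor+1,\qquad n_0=\lceil1/\epsilon\rceil,\qquad t_*=\lceil\log_2(4N/\delta)\rceil .$$

A poorly served preference may be helped most by sampling other preferences. The first routine finds them.

**Algorithm 2 (Helper$(\nu)$, for $\nu\in\Delta_N$).** Set $\mu\leftarrow\nu+u$, run $J$ *sweeps*, and return $\mu/|\mu|$. A sweep sets $S\leftarrow[N]$ and repeats the following *round* until $S$ is empty.

1. Set $\mu\leftarrow\mu+u_S$. Draw a fresh log of $3J^2Nn_0$ pairs with preferences from $\mu/|\mu|$, and compute its row factors $a_i$ as in Algorithm 1.
2. Let $\widehat\rho(\theta\mid y)\propto k_\theta(y)\sum_{i:\theta_i=\theta}a_i$, normalized over $\theta$. Put $h_\theta(y)=\widehat\rho(\theta\mid y)/\mu_\theta$ and $G=\sum_\theta\nu_\theta h_\theta^2$.
3. For each $l\in S$, average $G$ over $n_0$ fresh draws from $\pi^\star_l$. Keep in $S$ the $\lfloor|S|/2\rfloor$ indices with the largest averages.

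**Algorithm 3 (MenuAlign).** Set $\mathcal D\leftarrow(1,\dots,N)$ and $\mathcal B\leftarrow[N]$. Run the following *stages* $t=1,2,\dots$ until $\mathcal B$ is empty.

1. Set $\nu_0=(u_{\mathcal B}+u)/2$ and $\nu_{r+1}=\mathrm{Helper}(\nu_r)$ for $0\le r<J$. Let $\lambda_t\propto\sum_{r=0}^J2^{-r}\nu_r$.
2. Append $m_t=N2^{\lfloor t/t_*\rfloor}$ i.i.d. preferences from $\lambda_t$ to $\mathcal D$.
3. Draw $\lceil8\epsilon^{-1}\log(16Nt^2/\delta)\rceil$ independent pairs of blocks with design $\mathcal D$. Let $\widehat v_\theta$ be the average, over pairs, of the squared $\|\cdot\|_{\mathcal F}$ distance between the two block policies for $\theta$.
4. Delete from $\mathcal B$ every $\theta$ with $\widehat v_\theta\le2\epsilon$.

Finally, draw $\lceil12\epsilon^{-1}\log(8N|\mathcal F|/\delta)\rceil$ fresh blocks with design $\mathcal D$. Serve each $\theta$ by the average of its block policies.

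## 5 THEORETICAL GUARANTEES

Below, $C$ and $c$ are universal positive constants. The notation $\widetilde{\mathcal O}$ hides polylogarithmic factors, none of which involves the score range.

### 5.1 Guarantee for Serving Logs

**Theorem 1 (Oracle rate from a log).** *For every reference policy, score family, population and logging system with $\kappa,\eta<\infty$, and every $M\ge1$, Algorithm 1 satisfies*

$$\mathbb E\,\|\widehat\pi_\theta-\pi^\star_\theta\|_{\mathcal F}^2\le C\log(2|\mathcal F|)\left\{\frac{\kappa}{M}\log\Big(e+\frac M\kappa\Big)+\eta\right\}.$$

*The expectation is over the log and the new preference $\theta\sim\lambda$.*

**Remark (comparison with a known-density proposal).** Self-normalized importance sampling from $\pi^\star_\lambda$ with known density has average mean squared error at most $4\kappa/M$ per criterion (Agapiou et al., 2017). For a single criterion and $\eta=0$, Theorem 1 reaches error $\epsilon^2$ with $\mathcal O(\kappa\epsilon^{-2}\log(e/\epsilon))$ logged responses. Losing every likelihood therefore costs one logarithm of the accuracy.

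The term $\eta$ is necessary. Take $s_\theta\equiv0$ and a log of fair coin flips. The references $\mathrm{Bernoulli}(1/2\pm\tau)$ are then indistinguishable, and both give $\eta\asymp\tau^2$ for small $\tau$.

### 5.2 Linear Scalarizations

**Theorem 2 (The $\beta^{-d/2}$ law).** *Let $s_\theta(y)=\langle\theta,r(y)\rangle$, with $\theta$ and $r(y)$ in the unit ball of $\mathbb R^d$.*

*(a) For every $\pi_0$ and $\lambda$, $\ \kappa\le\big(e+2e/\sqrt{\beta d}\big)^d$.*

*(b) For every $d$, $\beta$ and $M$, there are rewards, a population, one criterion and a finite set of reference policies with the following property. Any procedure that draws $M$ responses, each from an adaptively chosen reweighting of $\pi_0$ by a function of $r(y)$, has mean squared error at least $c\min\{1,c_d\beta^{-d/2}/M\}$ under one of these references. Here $c_d>0$ depends only on $d$.*

For fixed $d$ and $\beta\le1$, Theorem 1 is thus optimal up to its logarithm, even among adaptive procedures. The proposal $q=\pi_0$ can be exponentially worse already for $d=1$. Two responses with rewards $\pm1$ and reference odds $e^{-2/\beta}$ give $\Gamma_2\ge e^{2/\beta}/4$.

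### 5.3 Uniform Guarantee and Total Generation Cost

**Theorem 3 (Adaptive design).** *Let $0<\epsilon\le1/6$ and $0<\delta\le1/8$. On every menu instance, with probability at least $1-\delta$, Algorithm 3 achieves $\mathrm{Err}_{\mathcal F}\le\epsilon$ using*

$$\Big(\frac N\epsilon+\frac{\Gamma^\star}{\epsilon^2}\Big)\,\mathrm{polylog}\Big(\frac{N|\mathcal F|}{\epsilon\delta}\Big)$$

*calls in total. It is not given $\Gamma^\star$. Conditionally on the final design, $\mathbb E\widehat\pi_\theta=\pi^\star_\theta$ for every $\theta$.*

**Remark (continuous families).** Suppose that $\Theta$ is compact and $|s_\theta-s_{\theta'}|\le L_sd_\Theta(\theta,\theta')$, as in Anonymous (2027). Use a $(\beta/L_s)$-net as the menu. For each $\vartheta$ in an $(\epsilon\beta/L_s)$-net, let $l$ be a nearest menu point and put $g_\vartheta=k_\vartheta/(ek_l)\in[e^{-2},1]$. Add all the functions $g_\vartheta$ and $fg_\vartheta$ to $\mathcal F$.

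Since $\pi^\star_\vartheta f=\pi^\star_l(fg_\vartheta)/\pi^\star_lg_\vartheta$, tilting $\widehat\pi_l$ by $g_\vartheta$ serves $\vartheta$ with error at most $2e^2\epsilon$. Every target is within $\ell_1$ distance $e^{2\epsilon}-1$ of some $\pi^\star_\vartheta$. Hence $\mathrm{Err}_{\mathcal F}=\mathcal O(\epsilon)$ over all of $\Theta$, and the size of the fine net enters only through logarithms.

### 5.4 Lower Bound for Every Target Family

Given a menu instance on $\mathcal Y$, enlarge the response space to

$$\mathcal Y'=(\mathcal Y\times\{\pm1\})\cup\{\dagger_1,\dots,\dagger_N\}.$$

The sign $z$ is a grade that the scores ignore. The criterion is $f(y,z)=z$ and $f(\dagger_l)=1$. Let $\pi_0'(y,z)=\pi_0(y)/2$, with no mass on the responses $\dagger_l$. Under $\pi_0'$ the targets are the original ones with a fair sign attached, so $\Gamma^\star$ is unchanged.

**Theorem 4 (Instance-wise lower bound).** *Fix any menu instance, $0<\epsilon\le1/6$ and $0<\delta\le1/8$. The scores can be extended to the responses $\dagger_l$ so that the following holds. Suppose an adaptive algorithm estimates all the values $\pi^\star_\theta f$ within $\epsilon$ with probability at least $1-\delta$, for every reference policy on $\mathcal Y'$. Then its expected number of calls under $\pi_0'$ is at least*

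$$\frac1{79}\Big(\frac N\epsilon+\frac{\Gamma^\star}{\epsilon^2}\Big)\log\frac1{4\delta}.$$

The algorithm may know the original $\pi_0$ and its normalizers, and its output need not be supported on the pool. The term $N/\epsilon$ persists even when all the targets coincide. This is why Theorem 1, which does not depend on the number of preferences, must average over users.

## 6 CONCLUSION

Coverage, up to logarithms, still governs the size of a shared response pool when no likelihood is available. A scaled log attains the oracle rate on average over users. Uniform service costs $\widetilde\Theta(N/\epsilon+\Gamma^\star/\epsilon^2)$ for every family of targets.

We have not optimized constants, and we do not know whether the factor $\log(e+M/\kappa)$ is needed. Theorem 3 assumes exact samplers. We also do not estimate the values $\beta\log Z_\theta$, whose differences do depend on overlap (Micaletto, 2026).

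## A NOTATION AND ELEMENTARY FACTS

For nonnegative arrays, let

$$H^2(a,b)=\sum(\sqrt a-\sqrt b)^2,\qquad \mathrm{KL}(a\|b)=\sum\big(a\log(a/b)-a+b\big).$$

Then $H^2\le\mathrm{KL}$. The function $H$ is a metric, and it does not increase when coordinates are merged or deleted. We write $P_i$ for row $i$ of a matrix $P$, $\|P\|_F$ for its Frobenius norm, and $\mathrm{osc}\,h=\max h-\min h$.

Define

$$\omega(x):=\int_0^1\log(1+x/t)\,dt=\log(1+x)+x\log(1+1/x).$$

This function is increasing and concave, with $\omega(0)=0$. It satisfies

$$\omega(x)\ge\min(x,1)+\log^+x.\tag{2}$$

For $x\le1$ this follows from concavity and $\omega(1)>1$. For $x\ge1$ it follows from $\omega(x)\ge\int_0^1\log(x/t)\,dt$.

Suppose that $Q>0$, $\mathbb EQ\le1$ and $\mathbb E\log(1/Q)\le\eta$. Then, for every random variable $X\ge0$,

$$\mathbb E\,\omega(XQ^{\pm1})\le e\,\mathbb E\,\omega(X)+\eta.\tag{3}$$

Indeed, for $a\ge1$ we have both $\omega(ax)\le a\,\omega(x)$ and $\omega(ax)\le\omega(x)+\log a$. Hence $\omega(XQ^{\pm1})\le e\,\omega(X)+(|\log Q|-1)_+$. The last term is at most $Q-1-\log Q$, whose mean is at most $\eta$.

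Finally, let $\widehat g$ be the average of $m$ i.i.d. variables in $[0,a]$ with mean $g$. The inequalities $e^{-x}\le1-x/2$ and $e^{x/2}\le1+x$ on $[0,1]$ give

$$\mathbb E\,e^{m(g-2\widehat g)/(2a)}\le1,\qquad \mathbb E\,e^{m(\widehat g-2g)/(2a)}\le1.\tag{4}$$

## B PROOFS FOR THE LOG PROTOCOL

### B.1 The Matching Posterior Is Close to the Oracle Weights

Let $(X_i,Y_i)_{i\le n}$, with $n\ge2$, be i.i.d. pairs in arbitrary measurable spaces. Let their marginals be $\lambda$ and $q$, and suppose they have a density $U$ with respect to $\lambda\otimes q$. Put

$$U_{ij}=U(X_i,Y_j),\qquad A_{ij}=\min(U_{ij}/n,1),\qquad \chi=\mathbb E\,\omega(U_{11}/n),$$

and assume $\chi<\infty$. The rows of $A$ are truncated oracle importance weights. Let $W$ be given by (1) with the entries $U_{ij}$ as kernel, and let $W^{(m)}$ be the same matrix for the first $m$ pairs. Let $\mathcal L_m=\mathrm{per}(U_{ij})_{i,j\le m}/m!$, with $\mathcal L_0=1$.

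Call a data-dependent array $\phi$ *equivariant* if permuting the $Y_j$ permutes its columns in the same way. For every nonnegative equivariant array,

$$\mathbb E\,\phi_{ii}=\mathbb E\sum_jW_{ij}\phi_{ij}.\tag{5}$$

To see this, let $\mathbb E_0$ be the expectation under which the $Y_j$ are i.i.d. from $q$ and independent of the $X_i$. Averaging over permutations gives

$$\mathbb E\phi_{ii}=\mathbb E_0\Big[\phi_{ii}\prod_lU_{ll}\Big]=\mathbb E_0\Big[\mathcal L_n\sum_jW_{ij}\phi_{ij}\Big].$$

The same averaging gives $\mathbb Eh=\mathbb E_0[\mathcal L_nh]$ for every $h$ that is symmetric in the $Y_j$. This proves (5), and also $\mathbb E[1/\mathcal L_n]\le1$.

The argument applies conditionally on the $X_i$ and on any independent further data. In particular, it proves the description of the block policy in Section 4.2.

Apply (5) to $\phi_{1j}/(W_{1j}\sum_l\phi_{1l})$, read as zero when the denominator vanishes. Jensen's inequality gives

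$$\mathbb E\log\frac{\phi_{11}}{W_{11}}\le\mathbb E\log\sum_j\phi_{1j}.\tag{6}$$

**Lemma 5 (Matching posterior).** *Let $D_m=\mathbb E\log(mW^{(m)}_{11}/U_{11})$. Each of the quantities*

$$D_n,\qquad \mathsf K:=\mathbb E\,\mathrm{KL}(W_1\|A_1),\qquad \bar w:=\mathbb E\|W_1\|_2^2$$

*is at most $C\chi$.*

*Proof.* Every $D_m$ is finite. By (5), $-\mathbb E\log W_{11}^{(m)}$ is an expected entropy and lies in $[0,\log m]$. Also $\log U_{11}$ is integrable, because $\chi<\infty$ and $\mathbb E[1/U_{11}]\le1$.

*Step 1: some sample size is good.* We have $mW^{(m)}_{mm}/U_{mm}=\mathcal L_{m-1}/\mathcal L_m$. By exchangeability the $D_m$ telescope:

$$\sum_{m\le n}D_m=\mathbb E\log(1/\mathcal L_n)\le0 .$$

Apply (6) to the first $m$ pairs with $\phi_{1j}=U_{1j}/m$. Since $\mathbb E[U_{1j}\mid X_1,Y_1]=1$ for $j\ne1$, conditional Jensen gives $-D_m\le\mathbb E\log(1+U_{11}/m)$. Therefore

$$\sum_{n/2<m\le n}D_m\le\sum_{m\le n/2}\mathbb E\log\Big(1+\frac{U_{11}}m\Big)\le\mathbb E\int_0^n\log\Big(1+\frac{U_{11}}t\Big)dt=n\chi .$$

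So some $m\in(n/2,n]$ has $D_m\le2\chi$.

*Step 2: passing from $m$ to $n$.* By (5), $\bar w=\mathbb EW_{11}$. By symmetry, $\mathbb EW_{1j}\le1/(n-1)$ for $j\ne1$. Apply (6) to the first $m$ pairs, conditionally on the others, with $\phi_{1j}=W_{1j}$. With Jensen's inequality this gives

$$D_n-D_m\le\log\Big(\frac nm\,\mathbb E\sum_{j\le m}W_{1j}\Big)\le\log\Big(1+\frac{n\bar w}m\Big)\le2\bar w .$$

Hence $D_n\le2\chi+2\bar w$.

*Step 3: closing the inequalities.* By (5), (2) and $\mathbb E\sum_{j\neq1}A_{1j}\le1$,

$$\mathsf K=\mathbb E\log\frac{W_{11}}{A_{11}}-1+\mathbb E\sum_jA_{1j}\le D_n+\mathbb E\log^+\frac{U_{11}}n+\mathbb EA_{11}\le D_n+\chi .$$

For $x\in[0,1]$ and $a\ge0$ we have $x^2\le e^5xa+\frac14\mathrm{KL}(x\|a)$, because $\mathrm{KL}(x\|a)\ge4x$ whenever $x>e^5a$. Summing along the first row and using (5) gives

$$\bar w\le e^5\,\mathbb EA_{11}+\mathsf K/4\le e^5\chi+\mathsf K/4 .$$

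Thus $\mathsf K\le(3+2e^5)\chi+\mathsf K/2$. Since $\mathsf K$ is finite, all three bounds follow. ∎

### B.2 Leave-One-Out Stability of Matrix Scaling

Let $P$ be a positive $n\times n$ matrix, with $n\ge2$. Delete row $i$ and column $j$, and let $(b_m)_{m\ne j}$ be column factors that scale the minor to a doubly stochastic matrix. Define the probability vector $R^{ij}$ by $R^{ij}_m\propto P_{im}b_m$ for $m\ne j$, and $R^{ij}_j=0$. This vector is unchanged if the rows or columns of $P$ are rescaled.

**Lemma 6 (Stability).** *If $P$ is doubly stochastic, then*

$$\sum_{i,j}P_{ij}\,H^2(R^{ij},P_i)\le C\|P\|_F^2 .$$

*Proof.* *Step 1: a leverage score.* Form a bipartite network with row vertices $r_l$, column vertices $c_m$ and conductances $P_{lm}$. Let $T$ be its symmetric transition matrix, $L=I-T$ its Laplacian, and $\mathcal E(h)=h^\top Lh$ its energy. For a zero-sum vector $g$, put

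$$\|g\|_*^2=g^\top L^+g=\sup_h\frac{\langle g,h\rangle^2}{\mathcal E(h)} .$$

Let $\mathbf 1_v$ be the unit vector at $v$, let $\tau_v=T\mathbf 1_v$, and let $\varrho(v,w)=\|\tau_v-\tau_w\|_*^2$. Note that $\|\mathbf 1_v-\tau_v\|_*^2=L_{vv}=1$. The trace computation behind Foster's resistance theorem gives

$$\sum_{l,m}P_{lm}\,\varrho(r_l,c_m)=\mathrm{tr}(TL^+TL)\le\mathrm{tr}\,T^2=2\|P\|_F^2 .$$

Define

$$\ell_v=\|\tau_v\|_2^2+\sum_wT_{vw}\varrho(v,w),\qquad \ell_{ij}=\ell_{r_i}+\ell_{c_j}+\varrho(r_i,c_j).$$

Then $\sum_v\ell_v\le6\|P\|_F^2$, so $\sum_{i,j}P_{ij}\ell_{ij}\le8\|P\|_F^2$. It therefore suffices to prove

$$H^2(R^{ij},P_i)\le4P_{ij}+2\cdot200^2\,\ell_{ij}.\tag{7}$$

Fix $x=r_i$, $z=c_j$ and $\ell=\ell_{ij}$. Since $H^2\le2$, we may assume $\sqrt\ell\le1/200$. In particular $P_{ij}\le\sqrt\ell<1$.

*Step 2: deleting $x$ and $z$ loses little energy.* Let $V'$ be the set of remaining vertices. Extend a function $h$ on $V'$ harmonically to $x$ and $z$, so that $h(x)=\langle\tau_x,h\rangle$. Then

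$$h(v)-h(x)=(Lh)(v)+\langle\tau_v-\tau_x,h\rangle .$$

Using $\max_vT_{xv}\le\sqrt\ell$ and $\|Lh\|_2^2\le2\mathcal E(h)$, we obtain

$$\sum_vT_{xv}\big(h(v)-h(x)\big)^2\le(4\sqrt\ell+2\ell)\,\mathcal E(h).$$

The same holds at $z$. So the edges inside $V'$ carry at least half of $\mathcal E(h)$.

Now give the edges inside $V'$ any conductances $\widetilde P_{lm}\ge P_{lm}/2$. Let $\widetilde L$ and $\|\cdot\|_\sim$ be the resulting Laplacian and dual norm. The new energy of $h$ is at least $\mathcal E(h)/4$. Hence every zero-sum vector $g'$ supported on $V'$ satisfies

$$\|g'\|_\sim\le2\|g'\|_* .\tag{8}$$

*Step 3: a uniform bound on the potential.* The deletion leaves a deficit $P_{lj}$ in row $l$ and a deficit $P_{im}$ in column $m$. Define $g$ on $V'$ by $g(r_l)=P_{lj}$ and $g(c_m)=-P_{im}$. Then

$$g=\tau_z-\tau_x-P_{ij}(\mathbf 1_x-\mathbf 1_z).$$

Since $\|\mathbf 1_x-\mathbf 1_z\|_*\le3$, we have $\|g\|_*\le4\sqrt\ell$. We claim that

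$$\mathrm{osc}(\widetilde L^+g)\le200\sqrt\ell .\tag{9}$$

Write $g=\sum_{v,w}\gamma_{vw}(\mathbf 1_v-\mathbf 1_w)$, where $v$ and $w$ run over the remaining rows and columns and $\gamma_{vw}=T_{zv}T_{xw}/(1-P_{ij})$. These weights have total mass at most one. The triangle inequality along $\mathbf 1_v,\tau_v,\tau_z,\tau_x,\tau_w,\mathbf 1_w$ gives

$$\|\mathbf 1_v-\mathbf 1_w\|_*\le3+\sqrt{\varrho(v,z)}+\sqrt{\varrho(x,w)} .\tag{10}$$

Call a row $v$ *near* if $\varrho(v,z)\le1$, and a column $w$ *near* if $\varrho(x,w)\le1$. Split $g=g_0+g_1$, where $g_0$ collects the pairs in which both vertices are near.

For the other pairs, (10) gives $\|\mathbf 1_v-\mathbf 1_w\|_*^2\le25\big(\varrho(v,z)+\varrho(x,w)\big)$. The $\gamma$-weighted sum of these quantities is at most $25\ell$. By Cauchy–Schwarz, $\|g_1\|_*\le5\sqrt\ell$. By the maximum principle, the potential $\widetilde L^+(\mathbf 1_v-\mathbf 1_w)$ has oscillation $\|\mathbf 1_v-\mathbf 1_w\|_\sim^2$. So (8) gives $\mathrm{osc}(\widetilde L^+g_1)\le100\ell$.

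The vector $g_0$ is positive only at near rows and negative only at near columns, and $\|g_0\|_*\le9\sqrt\ell$. If $g_0\neq0$, the maximum principle shows that $\widetilde L^+g_0$ attains its maximum at a near row $v$ and its minimum at a near column $w$. By (8) and (10),

$$\mathrm{osc}(\widetilde L^+g_0)\le\|\mathbf 1_v-\mathbf 1_w\|_\sim\|g_0\|_\sim\le4\cdot5\cdot9\sqrt\ell=180\sqrt\ell .$$

Adding the two bounds proves (9).

*Step 4: the nonlinear equations.* Let $\varphi(t)=(e^t-1)/t$, with $\varphi(0)=1$. It exceeds $1/2$ on $[-1,1]$. For a mean-zero function $h$ on $V'$ with $\mathrm{osc}\,h\le1$, use the conductances

$$\widetilde P_{lm}=P_{lm}\,\varphi\big(h(r_l)-h(c_m)\big).$$

By (9), the continuous map $h\mapsto\widetilde L^+g$ sends this compact convex set into itself. Brouwer's theorem gives a fixed point $h$, and $\mathrm{osc}\,h\le200\sqrt\ell$. The equation $\widetilde Lh=g$ says exactly that $\big(P_{lm}e^{h(r_l)-h(c_m)}\big)_{l\ne i,m\ne j}$ is doubly stochastic.

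By uniqueness of the scaling, $R^{ij}$ is the normalization of the vector with entries $P_{im}e^{-(h(c_m)-\min h)}\mathbf 1\{m\ne j\}$. The $H^2$ distance from that vector to $P_i$ is at most $P_{ij}+(\mathrm{osc}\,h)^2/4$. Normalizing a vector at most doubles its Euclidean distance to a unit vector. Applied to square roots, this proves (7). ∎

### B.3 Scaling with a Misspecified Kernel

**Proposition 7 (Out-of-sample weights).** *In the setting of Section B.1, let $V>0$ be a kernel with $\int V(x,y)\,q(dy)\le1$ for all $x$, and suppose $\mathbb E\log(U_{11}/V_{11})\le\eta$. Compute $R^{nn}$ from the matrix $V_{ij}=V(X_i,Y_j)$. Then*

$$\mathbb E\,H^2(R^{nn},A_n)\le C(\chi+\eta).$$

*Proof.* Let $P$ be the doubly stochastic scaling of $(V_{ij})$, and let $\bar V$ be its row normalization. The array $\log(P_{ij}/\bar V_{ij})$ is a row term plus a column term, and $W$ and $P$ have the same marginals. This gives the Pythagorean identity

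$$\mathrm{KL}(W\|\bar V)=\mathrm{KL}(W\|P)+\mathrm{KL}(P\|\bar V).$$

By (5) and conditional Jensen,

$$\frac1n\mathbb E\,\mathrm{KL}(W\|P)\le\mathbb E\log\frac{W_{11}}{\bar V_{11}}=D_n+\mathbb E\log\frac{U_{11}}{V_{11}}+\mathbb E\log\frac{\sum_jV_{1j}}n\le D_n+\eta+\mathbb E\log\Big(1+\frac{V_{11}}n\Big).$$

Since $\log(1+x)\le\omega(x)$, the last term is at most $e\chi+\eta$, by (3) with $Q=V_{11}/U_{11}$. Lemma 5 now gives

$$\tfrac1n\,\mathbb EH^2(W,P)\le C(\chi+\eta).$$

Since $\|P\|_F^2\le2\|W\|_F^2+8H^2(W,P)$, also $\frac1n\mathbb E\|P\|_F^2\le C(\chi+\eta)$.

The array $\phi_{ij}=H^2(R^{ij},P_i)$ is equivariant and takes values in $[0,2]$. Use exchangeability, (5), the bound $W_{ij}\le2P_{ij}+2(\sqrt{W_{ij}}-\sqrt{P_{ij}})^2$, and Lemma 6:

$$\mathbb E\phi_{nn}=\frac1n\mathbb E\sum_{i,j}W_{ij}\phi_{ij}\le\frac1n\mathbb E\big[C\|P\|_F^2+4H^2(W,P)\big]\le C(\chi+\eta).$$

The triangle inequality along $R^{nn},P_n,W_n,A_n$ and Lemma 5 complete the proof. ∎

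**Lemma 8 (From weights to criteria).** *In the setting of Section B.1, suppose the $Y_j$ are responses, and let $p_x(y)=U(x,y)q(y)$. Every data-dependent probability vector $w$ on $[n]$ satisfies*

$$\mathbb E\Big\|\sum_jw_j\delta_{Y_j}-p_{X_n}\Big\|_{\mathcal F}^2\le C\,\mathbb EH^2(w,A_n)+C\chi\log(2|\mathcal F|).$$

*Proof.* Let $\Sigma=\sum_{j<n}A_{nj}\delta_{Y_j}$ and $\bar\Sigma=\mathbb E[\Sigma\mid X_n]$. The error is at most 2, so it is at most

$$\min\{2,\|w-A_n\|_1\}+A_{nn}+\|\Sigma-\bar\Sigma\|_{\mathcal F}+\|\bar\Sigma-p_{X_n}\|_1 .$$

We bound the mean square of each term.

With $H=H(w,A_n)$, Cauchy–Schwarz gives $\|w-A_n\|_1\le H(2+H)$. So the first term is at most $3H$. For the second, $\mathbb EA_{nn}^2\le\chi$ by (2).

Given $X_n$, the summands of $\Sigma$ are i.i.d. Symmetrization and the sub-Gaussian maximal inequality give

$$\mathbb E\|\Sigma-\bar\Sigma\|_{\mathcal F}^2\le C\log(2|\mathcal F|)\,\mathbb E\sum_{j<n}A_{nj}^2 .$$

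The last expectation is at most $\mathbb E[U_{n1}A_{n1}]=\mathbb EA_{11}\le\chi$.

Finally, $\bar\Sigma(y)=\frac{n-1}np_{X_n}(y)\min\{1,n/U(X_n,y)\}$. So the fourth term lies in $[0,1]$ and has mean at most $1/n+\mathbb P(U_{11}>n)$. By (2), $\mathbb P(U_{11}>n)\le\chi$. The function $t\mapsto\log(1+e^t/n)$ is convex and increasing, and $\mathbb E\log U_{11}\ge0$. Hence $\chi\ge\log(1+1/n)\ge1/(2n)$, which bounds the remaining term. ∎

### B.4 Proof of Theorem 1

Let $n=M+1$. Write $\theta_n$ for the new preference, and give it an unobserved response $Y_n\sim p_{\theta_n}$. Put $X_i=\theta_i$ and $q=\int p_\theta\,\lambda(d\theta)$. Since $\eta<\infty$, the support of $q$ lies in that of $\pi_0$. On it, define

$$U(\theta,y)=\frac{p_\theta(y)}{q(y)},\qquad V(\theta,y)=\frac{\pi^\star_\theta(y)}{q(y)},\qquad U^\star(\theta,y)=\frac{\pi^\star_\theta(y)}{\pi^\star_\lambda(y)} .$$

We first bound $\chi$. The variable $Q=U^\star_{11}/U_{11}$ satisfies $\mathbb EQ\le1$ and $\mathbb E\log(1/Q)=\eta-D_{\rm KL}(q\|\pi^\star_\lambda)\le\eta$. So (3) gives

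$$\chi\le e\,\mathbb E\,\omega(U^\star_{11}/n)+\eta .$$

Let $\mathbb E^\star$ denote expectation when the responses follow the targets, so that $\mathbb E^\star U^\star_{11}=\kappa$. For $x\ge0$, the number $t=x\log(1+1/x)$ lies in $[0,1]$, and

$$e^{\omega(x)}-1=xe^t+e^t-1\le ex+2x\log(1+1/x).$$

The right side is concave in $x$. The Donsker–Varadhan inequality and Jensen's inequality give

$$\mathbb E\,\omega(U^\star_{11}/n)\le\eta+\log\mathbb E^\star e^{\omega(U^\star_{11}/n)}\le\eta+\frac{e\kappa}n+\frac{2\kappa}n\log\Big(1+\frac n\kappa\Big).$$

Hence $\chi\le C\{(\kappa/M)\log(e+M/\kappa)+\eta\}$.

The matrix $(V_{ij})$ is a row and column rescaling of $(k_{\theta_i}(Y_j))$. So $R^{nn}$ is exactly the weight vector that Algorithm 1 uses for $\theta_n$. Proposition 7 and Lemma 8 give

$$\mathbb E\|\widehat\pi_{\theta_n}-p_{\theta_n}\|_{\mathcal F}^2\le C\log(2|\mathcal F|)(\chi+\eta).$$

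Pinsker's inequality gives $\mathbb E\|p_{\theta_n}-\pi^\star_{\theta_n}\|_1^2\le2\eta$, and the theorem follows. ∎

### B.5 Proof of Theorem 2

*(a)* Bounding one factor in the definition of $\kappa$ gives $\kappa\le\sum_y\max_{\|\theta\|\le1}\pi^\star_\theta(y)$. For each $y$ in the support of $\pi_0$, choose a maximizer $\theta(y)$ and set $m(y)=\theta(y)+r(y)$. For two such responses $y,y'$, with maximizers $\theta,\theta'$,

$$\beta\log\frac{\pi^\star_\theta(y)}{\pi^\star_{\theta'}(y)}+\beta\log\frac{\pi^\star_{\theta'}(y')}{\pi^\star_\theta(y')}=\langle\theta-\theta',r(y)-r(y')\rangle\le\tfrac14\|m(y)-m(y')\|^2 .$$

Both logarithms are nonnegative. Hence $\|m(y)-m(y')\|\le t$ implies $\pi^\star_\theta(y)\le e^{t^2/(4\beta)}\pi^\star_{\theta'}(y)$.

The points $m(y)$ lie in a ball of radius 2, so some subset of at most $(1+4/t)^d$ of them forms a $t$-net. The responses assigned to one net point contribute at most $e^{t^2/(4\beta)}$ to the sum. Taking $t=2\sqrt{\beta d}$ proves (a).

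*(b)* Choose $a_d$ such that $\sum_{v\in\mathbb Z^d\setminus\{0\}}e^{-a_d^2\|v\|^2/2}\le1/9$. Let $\mathcal G$ be the intersection of $a_d\sqrt\beta\,\mathbb Z^d$ with the unit ball, so that $|\mathcal G|\ge c_d\beta^{-d/2}$. Responses are pairs $(y,z)\in\mathcal G\times\{\pm1\}$, with reward $y$ and criterion $f=z$. Let $\lambda$ be uniform on $\mathcal G$. For $\sigma\in\{\pm1\}^{\mathcal G}$, put

$$\pi_0^\sigma(y,z)\propto e^{-\|y\|^2/(2\beta)}(1+\tau\sigma_yz),\qquad\tau^2=\tfrac16\min\{1,|\mathcal G|/M\}.$$

The $y$-marginal of $\pi^\star_\theta$ is proportional to $e^{-\|y-\theta\|^2/(2\beta)}$, so it puts mass at least $0.9$ on $\theta$. Thus $\sigma_\theta\,\pi^\star_\theta f\ge0.8\tau$.

For any allowed reweighting, the law of $y$ does not depend on $\sigma$, and $z$ has conditional mean $\tau\sigma_y$. Let $n_y$ count the draws at $y$. By the chain rule, flipping $\sigma_y$ changes the law of the transcript by a relative entropy of at most $3\tau^2\mathbb E_\sigma n_y$. The average of this over $\sigma$ and $y$ is at most $1/2$.

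By Pinsker's inequality, the average total variation distance is at most $1/2$. For uniform $\sigma$ and $\theta$, any estimate of $\pi^\star_\theta f$ therefore fails to have the sign $\sigma_\theta$ with probability at least $1/4$. Its mean squared error is at least $0.16\tau^2$. ∎

## C PROOFS FOR THE MENU PROTOCOL

### C.1 Finding a Good Mixture

**Lemma 9 (Helper).** *For every $\nu\in\Delta_N$, Algorithm 2 uses $\mathcal O(J^4N/\epsilon)$ calls and returns $\alpha$ with*

$$\mathbb E\,\Phi(\nu,\alpha)\le CJ^2\Gamma^\star+CJ^4\epsilon N\log(2Nn_0).$$

*Proof.* Each sweep has $J$ rounds, which gives the call count and $|\mu|\le3J^2$. Throughout, $\mu\ge u$ and $\mu\ge\nu$. Hence $h_\theta\le N$ and $\nu_\theta h_\theta^2\le N\widehat\rho(\theta\mid\cdot)$, so $G\le N$.

*Step 1: estimation errors.* In a given round, let $\rho(\theta\mid y)=\mu_\theta\pi^\star_\theta(y)/\pi^\star_\mu(y)$. Let $g_l=\pi^\star_lG$, and let $\widehat g_l$ be its empirical average. Put

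$$\zeta=\sum_y\pi^\star_\mu(y)\,H^2\big(\widehat\rho(\cdot\mid y),\rho(\cdot\mid y)\big),\qquad \xi=\max_{l\in S}\max\{g_l-2\widehat g_l,\ \widehat g_l-2g_l,\ 0\}.$$

Condition on the earlier rounds. By (4) and Jensen's inequality, $\mathbb E\xi\le2N\log(2N+1)/n_0$.

To bound $\zeta$, apply Proposition 7 with the roles of preferences and responses exchanged. Take $V=U$, $\eta=0$ and $n=3J^2Nn_0+1$. Write $\bar\mu=\mu/|\mu|$. Then $U=\rho(\theta\mid y)/\bar\mu_\theta\le n$, so no truncation occurs. Also $\chi\le\omega(N/n)$, because $\mathbb EU_{11}=\kappa(\bar\mu)\le N$.

Delete the last coordinate and merge the coordinates that carry the same preference. This turns $R^{nn}$ into $\widehat\rho$. It turns $A_n$ into $(n_\theta/n)U$, where $n_\theta$ counts $\theta$ in the log. The expected $H^2$ distance between the latter vector and $\rho$ is

$$\mathbb E\sum_\theta\big(\sqrt{n_\theta/n}-\sqrt{\bar\mu_\theta}\big)^2\le\sum_\theta\frac{\mathbb E(n_\theta/n-\bar\mu_\theta)^2}{\bar\mu_\theta}\le\frac{2N}n .$$

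Hence $\mathbb E\zeta\le C|\mu|\,\omega(N/n)\le C\log(2Nn_0)/n_0$. Let $\Delta$ be the sum of $N\zeta+\xi$ over all rounds. Then

$$\mathbb E\Delta\le CJ^2\epsilon N\log(2Nn_0).$$

*Step 2: progress in one sweep.* Let $\Phi^-$ and $\Phi^+$ be the values of $\Phi(\nu,\mu)$ before and after a sweep. Consider one of its rounds. Where $\widehat\rho\le4\rho$, we have $h_\theta\le4\pi^\star_\theta/\pi^\star_\mu$. Elsewhere, $\widehat\rho\le4(\sqrt{\widehat\rho}-\sqrt\rho)^2$. Since $\mu\ge u_S$,

$$\bar g:=\frac1{|S|}\sum_{l\in S}g_l\le\pi^\star_\mu G\le16\Phi^-+4N\zeta .$$

If $l$ is discarded in this round, more than half of $S$ has an empirical average at least $\widehat g_l$. Thus $\widehat g_l\le2(2\bar g+\xi)$, and

$$g_l\le8\bar g+5\xi\le128(\Phi^-+\Delta).$$

Every index is discarded in some round. Let $\underline h_\theta$ be the pointwise minimum of the functions $h_\theta$ over the rounds of the sweep. Then

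$$\pi^\star_l\Big(\sum_\theta\nu_\theta\underline h_\theta^2\Big)\le128(\Phi^-+\Delta)\qquad\text{for all }l\in[N].\tag{11}$$

In each round, the set $\{(\theta,y):\widehat\rho<\rho/4\}$ has mass at most $4\zeta$ under $\nu_\theta\pi^\star_\theta(y)$. This is because $\nu_\theta\pi^\star_\theta\le\pi^\star_\mu\rho$, and $\rho\le4(\sqrt{\widehat\rho}-\sqrt\rho)^2$ on that set.

Outside the union of these sets, $\underline h_\theta\ge\pi^\star_\theta/(4\pi^\star_{\mu^+})$, where $\mu^+$ is the value of $\mu$ at the end of the sweep. The right side is at most $N/4$ everywhere. Therefore

$$\sum_\theta\nu_\theta\,\pi^\star_\theta\underline h_\theta\ge\Phi^+/4-\Delta .\tag{12}$$

Let $\alpha^\star$ attain $\Gamma^\star$. By Cauchy–Schwarz and (11),

$$\Big(\sum_\theta\nu_\theta\,\pi^\star_\theta\underline h_\theta\Big)^2\le\Phi(\nu,\alpha^\star)\ \pi^\star_{\alpha^\star}\Big(\sum_\theta\nu_\theta\underline h_\theta^2\Big)\le128\,\Gamma^\star(\Phi^-+\Delta).$$

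With (12) and the inequality of arithmetic and geometric means, this gives

$$\Phi^+\le\Phi^-/2+1024\,\Gamma^\star+5\Delta .$$

Initially $\Phi(\nu,\mu)\le N<2^J$. After $J$ sweeps, $\Phi(\nu,\mu)\le C(\Gamma^\star+\Delta)$. The claim follows from $\Phi(\nu,\alpha)=|\mu|\,\Phi(\nu,\mu)$. ∎

### C.2 Proof of Theorem 3

*Step 1: the mixtures $\lambda_t$.* Fix a stage and condition on the past. Let $\mu=\sum_{r=0}^J2^{-r}\nu_r$. We have $\lambda_t\ge u_{\mathcal B}/4$. Since $\mu\ge2^{-r-1}\nu_{r+1}$ and $\mu\ge u/2$,

$$\kappa(\lambda_t)=\sum_{r=0}^J2^{-r}\Phi(\nu_r,\mu)\le2\sum_{r<J}\Phi(\nu_r,\nu_{r+1})+2 .$$

By Lemma 9, $\mathbb E\kappa(\lambda_t)\le\bar\kappa$ for a deterministic $\bar\kappa=\widetilde{\mathcal O}(\Gamma^\star+\epsilon N)$.

*Step 2: block errors.* For a design containing $\theta$, let

$$v_\theta(\mathcal D)=\mathbb E\|\widehat\pi^{\rm blk}_\theta-\pi^\star_\theta\|_{\mathcal F}^2 .$$

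Enlarging the design cannot increase $v_\theta$. Indeed, the added responses are independent of the old ones. By the tower property, the new block policy is the conditional expectation of the old one given the enlarged multiset of responses, so Jensen's inequality applies.

After stage $t$ appends its preferences, $v_\theta(\mathcal D)$ is therefore at most the error of the design formed by $\theta$ and the $m_t$ new entries. For $\theta\sim\lambda_t$, that design is an i.i.d. sample of size $m_t+1$. Apply Lemma 8 with $w=W_n$, then Lemma 5, and use the concavity of $\omega$. Conditionally on the past,

$$\mathbb E\,\frac1{|\mathcal B|}\sum_{\theta\in\mathcal B}v_\theta(\mathcal D)\le C\log(2|\mathcal F|)\,\omega(\bar\kappa/m_t).\tag{13}$$

The right side is at most $\epsilon/16$ once $m_t\ge m^\star$, for some $m^\star=\widetilde{\mathcal O}(N+\Gamma^\star/\epsilon)$ with $m^\star\ge N$.

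*Step 3: the deletion test.* Given $\mathcal D$, the statistic $\widehat v_\theta$ averages independent variables in $[0,4]$. Their mean $\widetilde v_\theta$ satisfies $v_\theta\le\widetilde v_\theta\le4v_\theta$, where the first inequality uses unbiasedness.

By (4) and a union bound, with probability at least $1-\delta/4$, every stage and every $\theta$ satisfy

$$\widetilde v_\theta\le2\widehat v_\theta+\epsilon\qquad\text{and}\qquad\widehat v_\theta\le2\widetilde v_\theta+\epsilon.\tag{14}$$

Under (14), a deleted preference has $v_\theta\le5\epsilon$, and this remains true as $\mathcal D$ grows. Also, every preference with $v_\theta\le\epsilon/8$ is deleted.

*Step 4: termination and cost.* Let $t_0$ be the first stage with $m_t\ge m^\star$. Consider $|\mathcal B|$ multiplied by the indicator that (14) has held so far. By (13) and Markov's inequality, its expectation at least halves in each stage from $t_0$ onward. So, except with a further probability $\delta/4$, the loop ends by stage $t_0+t_*$.

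Since $\Gamma^\star\le N$, the number $t_0+t_*$ is polylogarithmic. Up to that stage $m_t\le4m^\star$, so $|\mathcal D|=\widetilde{\mathcal O}(m^\star)$. Each stage, and the final pool, uses $\widetilde{\mathcal O}(1/\epsilon)$ blocks. The calls to Algorithm 2 cost $\widetilde{\mathcal O}(N/\epsilon)$. The total is $\widetilde{\mathcal O}(N/\epsilon+\Gamma^\star/\epsilon^2)$.

*Step 5: accuracy.* Condition on the final design. The final blocks are fresh, so the serving policies are unbiased. For each $\theta$ and $f$, the block values are independent and lie in $[-1,1]$. Under (14), their variance is at most $5\epsilon$. With $K$ blocks, Bernstein's inequality bounds the probability of an error above $\epsilon$ by $2e^{-K\epsilon/12}$. A union bound over $\theta$ and $f$ costs $\delta/4$. ∎

### C.3 Proof of Theorem 4

Extend the scores by setting $k_l(\dagger_l)=6\epsilon Z_l$, and $k_\theta(\dagger_l)=\epsilon Z_\theta/N$ for $\theta\ne l$. Under $\pi_0'$, every target gives $f$ mean zero. Let $n_l$ be the expected number of calls to $l$ under $\pi_0'$. We may assume that $T=\sum_ln_l$ is finite. Put $\Lambda=\log(1/(4\delta))$.

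Suppose another reference policy gives $f$ a mean of at least $3\epsilon$ under some target. The algorithm then distinguishes it from $\pi_0'$ with both error probabilities at most $\delta$. The Bretagnolle–Huber inequality states that $\mathbb P(E^c)+\mathbb Q(E)\ge\frac12e^{-D_{\rm KL}(\mathbb P\|\mathbb Q)}$ for every event $E$. Together with the chain rule for stopped adaptive experiments (Lattimore & Szepesvári, 2020, Chapters 14–15), it gives

$$\sum_ln_l\,\mathrm{KL}_l\ge\Lambda.\tag{15}$$

Here $\mathrm{KL}_l$ is the relative entropy of one draw from target $l$ under $\pi_0'$ with respect to its law under the alternative.

*The term $N/\epsilon$.* Take the alternative $(\pi_0'+\delta_{\dagger_l})/2$. Target $l$ now gives $f$ the mean $6\epsilon/(1+6\epsilon)\ge3\epsilon$. Moreover, $\mathrm{KL}_l=\log(1+6\epsilon)$, and $\mathrm{KL}_\theta=\log(1+\epsilon/N)$ for $\theta\ne l$. So (15) gives $6\epsilon n_l+\epsilon T/N\ge\Lambda$. Summing over $l$ yields

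$$N\Lambda/\epsilon\le7T.\tag{16}$$

*The term $\Gamma^\star/\epsilon^2$.* Put $\mu_l=n_l+\Lambda/\epsilon$, so that $|\mu|\le8T$ by (16). In the original instance, choose $\theta$ to maximize $\gamma=\Phi(\delta_\theta,\mu)$. By the definition of $\Gamma^\star$, we have $\gamma\ge\Gamma^\star/|\mu|$.

Suppose that $\gamma>9\epsilon^2/\Lambda$, and define

$$g(y)=\frac{3\epsilon}\gamma\,\frac{\pi^\star_\theta(y)}{\pi^\star_\mu(y)} .$$

Since $\pi^\star_\theta/\pi^\star_\mu\le\epsilon/\Lambda$, we have $0\le g<1/3$. Take the alternative reference $\pi_0(y)(1+zg(y))/2$, which leaves every normalizer unchanged. Target $\theta$ now gives $f$ the mean $\pi^\star_\theta g=3\epsilon$. But

$$\sum_ln_l\,\mathrm{KL}_l=\sum_ln_l\,\pi^\star_l\Big(-\tfrac12\log(1-g^2)\Big)\le\pi^\star_\mu(g^2)=\frac{9\epsilon^2}\gamma<\Lambda,$$

which contradicts (15).

Hence $\Gamma^\star/(8T)\le\gamma\le9\epsilon^2/\Lambda$, that is, $\Gamma^\star\Lambda/\epsilon^2\le72T$. Adding this to (16) proves the theorem. ∎
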